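\documentclass[letterpaper]{article}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage{algorithm,algorithmic,xspace,amsmath,amssymb,amsthm,enumitem}

\newcommand{\fit}{\textsc{FirstFit}\xspace}
\newcommand{\multi}{\textsc{Multi}\xspace}
\newcommand{\single}{\textsc{Single}\xspace}
\newcommand{\logfit}{\textsc{LogFit}\xspace}
\newcommand{\logmax}{\textsc{LogMax}\xspace}
\newcommand{\uncons}{\textsc{UnconsMax}$_{\gamma}$\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\begin{document}
\title{A Potential Argument for Non-Monotone Submodular Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Submodular Cover (SC) asks for a cheapest set on which a non-negative submodular
function $f$ reaches a threshold $\tau$. Crawford showed that, even for
non-monotone $f$, a streaming algorithm can reach $(1-\epsilon)\tau/2$ at
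$O(1/\epsilon^2)$ times the optimal cost. We give a short proof of this theorem,
including its constants, its bounds on passes, memory and queries, and its arbitrary
subroutine for unconstrained maximization. The core is one line of inequalities,
showing that failure would drive a non-negative potential below zero. It has no
case analysis and uses no outside result. The same potential gives more when the
subroutine is double greedy, because it then decays geometrically. The cost ratio
becomes $O(\log^2(1/\epsilon))$ in a stream and $O(\log(1/\epsilon))$ offline,
where the best earlier ratio we know of is $O(1/\epsilon)$.
\end{abstract}

\section{Introduction}
Cuts in graphs, scores of data summaries and revenues in social networks all exhibit
diminishing returns. A function $f$ on the subsets of an $n$-element universe $U$ is
called \textit{submodular} if the gain $f(A\cup\{u\})-f(A)$ of an element
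$u\notin A$ can only fall as $A$ grows. Equivalently,
$f(A)+f(B)\geq f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq U$. Gains are allowed to
be negative, so $f$ need not be \textit{monotone}. We study the following problem.

\begin{problem}[SC]
Given a value oracle for a submodular $f:2^U\to\mathbb{R}_{\geq0}$, costs
$w:U\to\mathbb{R}_{>0}$ and a threshold $\tau\leq\max_X f(X)$, minimize
$\sum_{u\in X}w(u)$ subject to $f(X)\geq\tau$. The minimum is denoted by $OPT$.
\end{problem}

\citet{crawford} observed that polynomially many queries cannot secure a constant
fraction of $\tau$ above $1/2$. The main result of that paper, its Theorem~2, nearly
attains this limit. It turns any deterministic $\gamma$-approximation for
unconstrained submodular maximization into a multi-pass streaming algorithm that
reaches value $\gamma(1-\epsilon)\tau$, with solution cost and memory at most
$(1+\epsilon)(4/\epsilon^2+1)OPT$. Its Theorem~3 is a single-pass version.

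\textbf{Contributions.}
The main result is reproved as Theorem~\ref{thm:multi}. The entire proof is in
Sections~\ref{sec:fit} and~\ref{sec:multi}, and the single-pass version is deduced in
Section~\ref{sec:single}. We keep Crawford's design, in which a pass fills disjoint
sets $S_1,\dots,S_m$ by a threshold rule and then maximizes $f$ over their union.

The original analysis separates the case in which a set exceeds its capacity from the
case in which none does. In the second case it uses a lemma on random subsets to prove
an averaging claim, selects one set by that claim, and then estimates its value.
Two changes make these steps unnecessary. First, the sets have no capacity: the pass
ends early only if one of them is already an answer. Second, no set is selected.
We fix an optimal solution $O$ and follow the potential
\[
\phi_j=f(O\cup S_1\cup\dots\cup S_j).
\]
If the pass fails, each of the $m$ sets lowers the potential by more than $f(O)/m$,
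which contradicts $f\geq0$. This argument also improves $4/\epsilon^2$ to
$4\gamma/\epsilon^2$ and does not need $2/\epsilon$ to be an integer.

Averaging discards the intermediate values $\phi_j$, and these turn out to be useful.
In Sections~\ref{sec:logfit} and~\ref{sec:logmax} we use them to show that
$O(\log(1/\epsilon))$ sets suffice for $\gamma=1/2$. This gives cost ratio
$O(\log^2(1/\epsilon))$ in a stream and $O(\log(1/\epsilon))$ offline. The proof of
the main result does not depend on those two sections.

\textbf{Definitions and Notation.}
1) We write $\Delta f(X,u)=f(X\cup\{u\})-f(X)$, $w(X)=\sum_{u\in X}w(u)$ and
$w_{min}=\min_u w(u)$. Costs are positive, as Crawford's bounds also require. Memory
is measured by the total cost of the elements held.
2) \uncons$(X)$ is any deterministic algorithm that returns $D\subseteq X$ with
$f(D)\geq\gamma\max_{Y\subseteq X}f(Y)$, where $\gamma\in(0,1]$. On at most $N$
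elements it makes at most $\mathcal{T}(N)$ queries, counting the evaluation of $f(D)$.
3) We fix $\epsilon\in(0,1)$, put $\theta=(1-\epsilon)\tau$, and call a set $X$
\textit{good} if $f(X)\geq\gamma\theta$.
4) The values $f(\emptyset)$ and, for the multi-pass algorithm, $w_{min}$ are taken as
known. If $\emptyset$ is good it can be returned at once, so we assume it is not.
In particular $\tau>0$ and $OPT\geq w_{min}$.

\section{Related Work}
For unconstrained submodular maximization, the ratio $1/2$ cannot be beaten with
polynomially many queries \citep{fmv}. It is attained by the randomized double greedy
algorithm \citep{bfns15} and by its derandomization \citep{bf}.

\citet{grst} handled non-monotonicity by combining disjoint greedy solutions with
unconstrained maximization. \citet{cgq} ran such solutions as a pipeline in one pass,
and our first-fit rule is a pipeline of this kind. \citet{alaluf} used
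$\Theta(1/\epsilon)$ disjoint threshold solutions, and \citet{crawford} brought that
approach to SC. From the last paper we take the threshold rule, both ways of guessing
$OPT$, and the idea of comparing with a set made of one $S_j$ and stored elements of
$O$. \citet{cc} use the same comparison set with an exact subroutine.

The averaging claim mentioned above says that some $j$ has
$f(O\cup S_j)\geq(1-1/m)f(O)$. Crawford derives it from the sampling lemma of
\citet{fmv} and \citet{bfns14}, and \citet{kuhnle26} phrases it as a bound on the
total damage that disjoint sets do to $O$. Step (a) of our
Inequality~\eqref{eq:drop} is the standard two-set inequality behind this claim,
familiar from \citet{grst}. We claim no novelty for that step.

\citet{fk} reduced the cost ratio to $O(1/\epsilon)$ offline, and \citet{lz} obtained
that ratio with a number of queries linear in $n$. Both build $\Theta(1/\epsilon)$
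disjoint sets. Both need the specific guarantee of double greedy, so they do not give
Crawford's theorem for an arbitrary subroutine. In Sections~\ref{sec:logfit}
and~\ref{sec:logmax} we borrow the idea of \citeauthor{fk} of starting double greedy
from $S_j$ in order to collect a bonus of $f(S_j)/4$. Our addition is that a second
bonus, from the upper endpoint of double greedy, pays for part of the potential.
Thresholds proportional to the current value of a set, used in
Section~\ref{sec:logfit}, appear in \citet{kuhnle21} and \citet{ck}.

\section{Algorithms and Theoretical Guarantees}
We begin with one pass for one guess $\kappa$ of $OPT$. The guesses are then tried in
sequence (Section~\ref{sec:multi}) or in parallel (Section~\ref{sec:single}).

\subsection{The Algorithm \fit}\label{sec:fit}
\fit (Algorithm~\ref{alg:fit}) uses $m=\lfloor2/\epsilon\rfloor$ sets and the threshold
parameter $\delta=(\epsilon-1/m)\tau$. Since $m\epsilon>2-\epsilon$, these satisfy
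\begin{equation}\label{eq:param}
\theta\leq m\delta\qquad\text{and}\qquad\theta+\delta=(1-1/m)\tau.
\end{equation}

\begin{algorithm}[ht]
\caption{\fit}\label{alg:fit}
\textbf{Input}: a guess $\kappa>0$\\
\textbf{Output}: a good set, or failure
\begin{algorithmic}[1]
\STATE $S_1,\dots,S_m\gets\emptyset$
\FOR{each arriving $u$ with $w(u)\leq\kappa$}
  \STATE add $u$ to the first $S_j$, if any, with
         $\Delta f(S_j,u)\geq\delta\,w(u)/\kappa$\label{line:add}
  \STATE if that set is now good, \textbf{return} it
\ENDFOR
\STATE $D\gets$ \uncons$(S_1\cup\dots\cup S_m)$\label{line:usm}
\STATE \textbf{return} $D$ if it is good, and \textbf{fail} otherwise
\end{algorithmic}
\end{algorithm}

\subsubsection{Theoretical Guarantees of \fit}
Let $c=\gamma m^2$, so that $c\leq4\gamma/\epsilon^2$.

\begin{lemma}\label{lem:cost}
The elements held by \fit, and hence its output, cost at most $(c+1)\kappa$. It makes
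at most $m$ queries per element and at most $\mathcal{T}(c\kappa/w_{min})$ queries on
Line~\ref{line:usm}.
\end{lemma}
\begin{proof}
While $S_j$ is not good, Line~\ref{line:add} and \eqref{eq:param} give
$\delta w(S_j)/\kappa\leq f(S_j)<\gamma\theta\leq\gamma m\delta$, so
$w(S_j)\leq\gamma m\kappa$. The $m$ sets therefore cost at most $c\kappa$, and the
element being processed adds at most $\kappa$. The query bounds follow when the
values $f(S_j)$ are remembered.
\end{proof}

\begin{lemma}\label{lem:value}
If $\kappa\geq OPT$, then \fit does not fail.
\end{lemma}
\begin{proof}
Suppose it fails. Let $O$ be an optimal solution, let $P_0=\emptyset$, and put
\begin{equation}\label{eq:notation}
P_j=S_1\cup\dots\cup S_j,\quad
\phi_j=f(O\cup P_j),\quad
Y_j=S_j\cup(O\cap P_j),\quad
r_j=\sum_{u\in O\setminus P_j}\Delta f(S_j,u).
\end{equation}
Since $Y_j\subseteq P_m$ and $D$ is not good, $f(Y_j)<\theta$. Each
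$u\in O\setminus P_j$ was tested against a subset of $S_j$ and refused, so
$r_j\leq\delta w(O)/\kappa\leq\delta$ by submodularity. Hence for $j=1,\dots,m$,
\begin{equation}\label{eq:drop}
\phi_j-\phi_{j-1}
\overset{(a)}{\leq}f(O\cup S_j)-f(O)
\overset{(b)}{\leq}f(Y_j)+r_j-f(O)
\overset{(c)}{<}-\frac{f(O)}{m}.
\end{equation}
Here (a) is submodularity for $O\cup P_{j-1}$ and $O\cup S_j$, whose intersection is
$O$; (b) is submodularity when the elements of $O\setminus P_j$ are added to
$Y_j\supseteq S_j$; and (c) holds because $\theta+\delta\leq(1-1/m)f(O)$ by
\eqref{eq:param}. As $\phi_0=f(O)$, we get $\phi_m<0$, contradicting $f\geq0$.
\end{proof}

\subsection{The Algorithm \multi}\label{sec:multi}
\multi calls \fit with $\kappa=(1+\epsilon)^iw_{min}$ for $i=1,2,\dots$, and returns
the output of the first call that does not fail.

\subsubsection{Theoretical Guarantees of \multi}
\begin{theorem}\label{thm:multi}
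Let $p$ be $\ln(OPT/w_{min})/\ln(1+\epsilon)$ rounded up to a positive integer, and
let $W=(1+\epsilon)(4\gamma/\epsilon^2+1)OPT$. For any order of arrival, \multi:
\begin{itemize}[noitemsep]
\item[(i)] outputs a set $S$ with $f(S)\geq\gamma(1-\epsilon)\tau$ and $w(S)\leq W$;
\item[(ii)] uses at most $p$ passes;
\item[(iii)] never holds elements of total cost above $W$;
\item[(iv)] uses at most $p\,\bigl(2n/\epsilon+\mathcal{T}(W/w_{min})\bigr)$ queries.
\end{itemize}
\end{theorem}
\begin{proof}
The $p$th guess lies between $OPT$ and $(1+\epsilon)OPT$. By Lemma~\ref{lem:value},
one of the first $p$ calls returns a good set. Each of these calls has
$(c+1)\kappa\leq W$, so Lemma~\ref{lem:cost} gives the remaining bounds.
\end{proof}

Since $\gamma\leq1$, this proves Theorem~2 of \citet{crawford}. The rounding of $p$ is
left implicit there; it is needed because the logarithm vanishes when $OPT=w_{min}$.

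\subsection{The Algorithm \single}\label{sec:single}
\single receives a bound $B\geq OPT$. It has one copy of \fit for each guess
$\kappa=B(1+\epsilon)^{-k}$, $k=0,1,\dots$. All copies start out \textit{active}, and
a copy is created in memory only when it is first handed an element.

When $u$ arrives, \single queries $f(\{u\})$ and hands $u$ to the finitely many active
copies with $\kappa f(\{u\})\geq\delta w(u)$, in increasing order of $\kappa$. Each of
them processes $u$ and, unless this produces a good set, runs Line~\ref{line:usm}.
As soon as a copy finds a good set, that set is saved in place of any earlier one.
That copy and all copies with larger guesses are then deactivated and erased. The
output is the set saved last.

\subsubsection{Theoretical Guarantees of \single}
Let $\xi=\min_u w(u)/f(\{u\})$. Let $OPT_i$ be the optimal cost of the instance
restricted to the first $i$ elements, whenever that instance is feasible. Put
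\[
g(x)=1+\left\lceil\frac{\ln(x/(\delta\xi))}{\ln(1+\epsilon)}\right\rceil.
\]

\begin{theorem}\label{thm:single}
In one pass, \single outputs a set satisfying Theorem~\ref{thm:multi}(i). The
following bounds hold with $x=B$ at all times, and with $x=OPT_i$ once $i$ elements
have been processed:
\begin{itemize}[noitemsep]
\item[(i)] the elements held cost at most
$(1+\epsilon)(4\gamma/\epsilon^2+1)\,x\,g(x)$;
\item[(ii)] each arrival causes at most
$1+g(x)\bigl(2/\epsilon+\mathcal{T}(cx/w_{min})\bigr)$ queries.
\end{itemize}
\end{theorem}
\begin{proof}
A copy that is not handed $u$ would have refused it, because
$\Delta f(S_j,u)\leq f(\{u\})$. So after $i$ arrivals, every active copy is a failed
run of \fit on the first $i$ elements. By Lemma~\ref{lem:value} its guess is below
$OPT_i$. The saved set, if there is one, comes from the guess just above the largest
active one, and thus from a guess below $(1+\epsilon)OPT_i$. For $i=n$ the guess $B$
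cannot be active, so a set has been saved, and Lemma~\ref{lem:cost} bounds its cost.

For either choice of $x$, the active guesses are at most $x$. Every copy that holds
or is handed an element has its guess in $[\delta\xi,(1+\epsilon)x)$, and so does the
saved set. This interval contains at most $g(x)$ guesses. Applying
Lemma~\ref{lem:cost} to each gives (i) and (ii).
\end{proof}

When $2/\epsilon$ is an integer, as Crawford's notation presumes, we have
$\delta=\epsilon\tau/2$. We then recover the bounds proved for Theorem~3 of
\citet{crawford}, except that we round the number of guesses and count the query
$f(\{u\})$.

\subsection{The Algorithm \logfit}\label{sec:logfit}
From now on $\gamma=1/2$, and we use one outside result. \citet{bf} give a
deterministic algorithm that, for a non-negative submodular function $h$ on a ground
set $N$, makes $O(|N|^2)$ queries and returns $X\subseteq N$ with
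\[
4h(X)\geq2\max_{Y\subseteq N}h(Y)+h(\emptyset)+h(N).
\]
This is the last display in the proof of Theorem~3.3 of their arXiv version.

Given disjoint sets $S_1,S_2,\dots$ and any $O\subseteq U$, we keep the notation
\eqref{eq:notation}. Run the above algorithm on $h(X)=f(S_j\cup X)$ with $N=P_{j-1}$,
and let $D_j$ be the union of $S_j$ and its output. Since
$S_j\subseteq Y_j\subseteq P_j$,
\begin{equation}\label{eq:dg}
4f(D_j)\geq2f(Y_j)+f(S_j)+f(P_j).
\end{equation}

\logfit is \fit with three changes. It keeps only
$\ell=\lceil\log_{3/2}(1+1/\epsilon)\rceil$ sets. On Line~\ref{line:add}, $\delta$ is
replaced by the current value of $(f(S_j)+\epsilon\tau)/3$. On Line~\ref{line:usm},
$D$ is the best of $D_1,\dots,D_\ell$.

\subsubsection{Theoretical Guarantees of \logfit}
\begin{lemma}\label{lem:log}
Let $S_1,\dots,S_\ell$ be disjoint and let $O\subseteq U$. If
$3r_j\leq f(S_j)+\epsilon f(O)$ for every $j$, then $f(D_j)\geq(1-\epsilon)f(O)/2$
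for some $j$.
\end{lemma}
\begin{proof}
Steps (a) and (b) of \eqref{eq:drop} use only disjointness and submodularity, and they
give $f(Y_j)\geq f(O)+\phi_j-\phi_{j-1}-r_j$. Adding the elements of $O\setminus P_j$
to $P_j\supseteq S_j$ gives $f(P_j)\geq\phi_j-r_j$ in the same way. By \eqref{eq:dg}
and the hypothesis,
\[
4f(D_j)\geq(2-\epsilon)f(O)+3\phi_j-2\phi_{j-1}.
\]
If $4f(D_j)<(2-2\epsilon)f(O)$ for every $j$, it follows that
\[
\phi_j+\epsilon f(O)<\tfrac23\bigl(\phi_{j-1}+\epsilon f(O)\bigr)
\qquad(j=1,\dots,\ell).
\]
Then $\phi_\ell+\epsilon f(O)<(2/3)^\ell(1+\epsilon)f(O)\leq\epsilon f(O)$,
contradicting $\phi_\ell\geq0$.
\end{proof}

\begin{theorem}\label{thm:logfit}
Let $W'=(1+\epsilon)\bigl(\ell\log_{4/3}(1/\epsilon)+1\bigr)OPT$. With \logfit in
place of \fit:
\begin{itemize}[noitemsep]
\item[(i)] \multi outputs a set $S$ with $f(S)\geq(1-\epsilon)\tau/2$ and
$w(S)\leq W'$, using at most $p$ passes and memory at most $W'$. Each pass makes at
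most $\ell n+O(\ell\,(W'/w_{min})^2)$ queries.
\item[(ii)] \single, with $\epsilon\tau/3$ in place of $\delta$, outputs such a set in
one pass.
\end{itemize}
\end{theorem}
\begin{proof}
The quantity $f(S_j)+\epsilon\tau$ is initially at least $\epsilon\tau$, and it stays
below $\tau$ while $S_j$ is not good. Adding $u$ multiplies it by at least
$1+w(u)/(3\kappa)$, which is at least $(4/3)^{w(u)/\kappa}$ because $w(u)\leq\kappa$.
So $w(S_j)\leq\kappa\log_{4/3}(1/\epsilon)$ while $S_j$ is not good, and the cost bound
of Lemma~\ref{lem:cost} holds with $c=\ell\log_{4/3}(1/\epsilon)$. A pass makes at
most $\ell$ queries per element, followed by $\ell$ runs of double greedy on at most
$c\kappa/w_{min}$ elements.

Suppose $\kappa\geq OPT$ and Line~\ref{line:usm} is reached, and let $O$ be optimal.
Each $u\in O\setminus P_j$ was refused by a subset of $S_j$, and the threshold of
$S_j$ never decreases. Thus $3r_j\leq f(S_j)+\epsilon\tau\leq f(S_j)+\epsilon f(O)$,
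and $D$ is good by Lemma~\ref{lem:log}. So Lemma~\ref{lem:value} holds for \logfit.
As its threshold parameter is always at least $\epsilon\tau/3$, the proofs of
Theorems~\ref{thm:multi} and~\ref{thm:single} now apply.
\end{proof}

\subsection{The Algorithm \logmax}\label{sec:logmax}
Offline, one logarithm can be saved. We state this for Knapsack Constrained Submodular
Maximization, the setting of \citet{fk} and \citet{lz}.

\begin{problem}[KCSM]
Given $f$ and $w$ as in SC and a budget $\kappa>0$, maximize $f(X)$ subject to
$w(X)\leq\kappa$.
\end{problem}

\logmax deletes all elements of cost above $\kappa$ and builds $S_1,\dots,S_\ell$ one
after another. Each $S_j$ starts empty. While $w(S_j)<3\kappa$ and some unused element
has positive gain, an unused element maximizing $\Delta f(S_j,u)/w(u)$ is added to
$S_j$. The output is the best of $D_1,\dots,D_\ell$.

\subsubsection{Theoretical Guarantees of \logmax}
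\begin{theorem}\label{thm:logmax}
Let $O$ be optimal for KCSM. With $O(\ell n^2)$ queries, \logmax outputs a set $S$
with $f(S)\geq(1-\epsilon)f(O)/2$ and
$w(S)\leq4\lceil\log_{3/2}(1+1/\epsilon)\rceil\kappa$.
\end{theorem}
\begin{proof}
Each $S_j$ costs less than $4\kappa$, and computing $S_j$ and $D_j$ takes $O(n^2)$
queries. By Lemma~\ref{lem:log} it remains to show $3r_j\leq f(S_j)$, for which we may
assume $r_j>0$. Let $\lambda>0$ be the largest ratio $\Delta f(S_j,u)/w(u)$ of an
unused element when $S_j$ is finished. Then $r_j\leq\lambda\kappa$, and the stopping
rule gives $w(S_j)\geq3\kappa$. By submodularity and the greedy choice, every element
of $S_j$ had ratio at least $\lambda$ when it was added. Hence
$f(S_j)\geq3\kappa\lambda\geq3r_j$.
\end{proof}

For an instance of SC, the output of \logmax is good whenever $\kappa\geq OPT$.
Running it on the guesses of \multi therefore reaches value $(1-\epsilon)\tau/2$ at
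cost at most $4(1+\epsilon)\ell\cdot OPT$.

\end{document}
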